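\documentclass[twoside,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{No-Shorting Constraints Reduce the Minimax Regret of Mean-Variance Reinforcement Learning from $N^{1/4}$ to $\log N$ under Regime-Switching Interest Rates}
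\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the order of the minimax regret of learning a continuous-time mean--variance portfolio in a Markov regime-switching market, when the investor observes the regime and her own wealth but not the stock prices. There are at least two stocks, the coefficients are constant in each regime, and the unknown excess returns and switching rates are positive and lie in a known compact set. If the interest rate differs across regimes and short sales are prohibited, the regret over $N$ episodes is of order $\log N$, as if all prices were observed. This rate is attained without ever selling short. Both features are needed. With short sales allowed, the order is $N^{1/4}$. With a common interest rate it is $\sqrt N\exp(-\Theta\sqrt{\log N})$, with or without the constraint, where $\Theta$ is the Sharpe ratio of the best regime scaled to the horizon. The lower bounds assume that the excess returns can vary freely around a point at which every tangency portfolio holds at least two stocks. The logarithmic rate comes from a property of the optimal strategy: interest rate risk makes wealth overshoot its target with positive probability, the constraint then keeps the investor out of the market, and this idle time can be used for exploration at a vanishing cost.
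\end{abstract}

{\small\textbf{\textit{Keywords:}} Continuous-time RL, Mean-variance portfolio selection, No-shorting, Markov regime-switching, Minimax regret}

\section{Introduction.}\label{sec1}

In mean--variance portfolio selection, which goes back to \citet{markowitz} and was solved in continuous time by \citet{zhouli}, the optimal holdings depend on expected returns that the investor does not know. Two standard steps toward realism are to let the market coefficients switch with a Markov chain and to forbid short sales. Each step makes the control problem harder. This paper asks what they do to the learning problem, and finds that together they can make it much easier.

For known coefficients, \citet{zhouyin} solved the regime-switching problem without constraints, allowing the interest rate to depend on the regime. \citet{lizhoulim} solved the no-shorting problem without regimes. \citet{hushixu} combined regimes and no-shorting for a deterministic interest rate, where the value function is piecewise quadratic. When the interest rate switches and short sales are prohibited, the homogeneity behind that solution is lost.

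For unknown coefficients, \citet{wangzhou} introduced a reinforcement learning (RL) approach with Gaussian exploration. \citet{hjz24} proved a Sharpe ratio regret bound of order $\sqrt N$, up to logarithmic factors, in an unconstrained Black--Scholes market, and \citet{hjz25} obtained $N^{3/4}$, again up to such factors, for a class of linear--quadratic (LQ) problems with controlled volatility. For LQ control with additive noise, $\sqrt N$ is optimal in general \citep{simchowitz}, the obstruction being that the optimal policy is uninformative about the parameters \citep{ziemann}. Logarithmic or polylogarithmic regret has been obtained under conditions that make the optimal policy informative \citep{basei,szpruch}. If all prices are observed, a small investor gains no information by exploring \citep{hjz24}, and nearly inverse-linear performance rates are available \citep{chenyuzhao}.

No-shorting constraints were brought into this framework by \citet{liwangzhou}, who constrain only the mean of a Gaussian policy; see also \citet{wupan}. Our starting point is \citet{zlz}, who extend this approach to regime-switching markets and learn from trajectories of wealth, regime and action. They identify the interaction between regime shifts and the constraint as the main difficulty, and leave convergence and finite-sample guarantees open. Their exploratory actions may sell short. Their criterion is stated in discounted wealth, which removes the interest rate from the dynamics. These works leave a basic question: how much must an investor lose while she learns from such data, if every trade has to respect the constraint?

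The difficulty is that the optimal strategy always holds a multiple of one tangency portfolio per regime. Following it reveals the return of that portfolio and nothing else, so the investor has to try other portfolios. What she learns from a trial does not depend on its size, because the signal and the noise scale together. What she loses is of the order of the square of the optimal exposure that she gives up. Exploration is therefore cheap when the optimal exposure is small, and the regret is governed by how often this happens. The idea of exploring when the stakes are low appears in the opportunistic bandits of \citet{wuguoliu}, where the stakes are exogenous. Here they are generated by the investor's own strategy.

Our contributions are as follows.
\begin{itemize}
\item We prove matching upper and lower bounds on the regret (Theorem \ref{thm:main}). For coefficients that are constant in each regime, and under Assumptions \ref{A1} and \ref{A2} below, the minimax orders are
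\begin{center}
\begin{tabular}{lcc}
\toprule
 & short sales prohibited & short sales allowed\\
\midrule
regime-dependent interest rate & $\log N$ & $N^{1/4}$\\
common interest rate & $\sqrt N e^{-\Theta\sqrt{\log N}}$ & $\sqrt N e^{-\Theta\sqrt{\log N}}$\\
\bottomrule
\end{tabular}
\end{center}
Each regret is measured against the best strategy under the same constraint. The first row is the main result. In its left entry the optimal policy is uninformative, yet the order is that of full information.

\item We show that, with regime-dependent interest rates and positive excess returns, the optimal no-shorting investor leaves the stock market before the horizon with positive probability (Theorem \ref{thm:idle}). Overshooting the target is a known effect of market incompleteness in unconstrained problems \citep{cui,bauerle}. Our proof for the constrained problem needs no solution of the coupled Hamilton--Jacobi--Bellman equations. Neither does our proof that the loss from a parameter error is quadratic.

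\item We give an algorithm that attains each of the three rates, is charged for all of its exploration, and never violates the constraint.
\end{itemize}

Section \ref{sec2} formulates the problem and states the main theorem. Section \ref{sec3} studies how often the optimal exposure is small. Section \ref{sec4} presents the algorithm and proves the upper bounds. Section \ref{sec5} proves the lower bounds, and Section \ref{sec6} concludes.

\section{Problem Formulation and Preliminaries.}\label{sec2}

\subsection{The Mean-Variance Problem.}

Fix $T>0$, $m\ge2$ and $\mathcal M=\{1,\dots,L\}$ with $L\ge2$. A filtered probability space carries an $m$-dimensional $\mathbb F$-Brownian motion $W$ and an $\mathbb F$-Markov chain $\alpha$ on $\mathcal M$, with generator $Q=(q_{ij})$ and a fixed initial state $i_0$. Any such pair is independent, and $W$ remains a Brownian motion when the whole path of $\alpha$ is added to $\mathcal F_0$.

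In regime $i$ the interest rate is $r_i$, the vector of excess returns is $\mu_i\in\R^m$, and the volatility matrix $\sigma_i$ is invertible. Put $\rho_i=\sigma_i^{-1}\mu_i$. If $u_t$ is the vector of amounts held in the stocks, wealth satisfies
\begin{equation}\label{eq:wealth}
dx_t=r_{\alpha_t}x_t\,dt+v_t\cdot d\widetilde W_t,\qquad v_t:=\sigma_{\alpha_t}^\top u_t,\qquad d\widetilde W_t:=\rho_{\alpha_t}dt+dW_t,\qquad x_0>0 .
\end{equation}
A portfolio is admissible if it is progressively measurable, $\E\int_0^T|u_t|^2dt<\infty$, and $u_t\in\Gamma$. Here $\Gamma=\R^m_+$ if short sales are prohibited, and $\Gamma=\R^m$ otherwise. For a given risk tolerance $\gamma>0$, the investor minimizes
$$
J(u)=\Var(x_T)-2\gamma\,\E x_T .
$$
A minimizer has the least variance among portfolios with its mean. The discounted model of \citet{zlz} corresponds to $r_i\equiv0$, and the dynamics of \citet{zhouyin} to general $r_i$.

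The unknown parameter is $\vartheta=(\mu_1,\dots,\mu_L,Q)$. We treat $r_i$ and $\sigma_i$ as known, since $r_i$ and $\sigma_i\sigma_i^\top$ can be read exactly from the growth of idle wealth and from quadratic variations.

\begin{assumption}\label{A1}
The parameter $\vartheta$ lies in a known compact set $\K$, on which all components of all $\mu_i$ are positive and $q_{ij}>0$ for $i\neq j$.
\end{assumption}

{\it Notation.}
\begin{itemize}
\item $\Lambda_t=\exp\int_0^tr_{\alpha_a}da$, $\underline r=\min_ir_i$ and $\overline r=\max_ir_i$.
\item $\Gamma_i=\sigma_i^\top\Gamma$. The projection of $\rho_i$ on $\Gamma_i$ is $\theta_ie_i$, with $\theta_i>0$ and $|e_i|=1$. Thus $e_i$ maximizes $d\cdot\rho_i$ over unit vectors $d\in\Gamma_i$, the maximum is the Sharpe ratio $\theta_i$, and $(\sigma_i^\top)^{-1}e_i$ is the \emph{tangency portfolio}. Both $\theta_i$ and $e_i$ are Lipschitz on $\K$.
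\item $\nu_i=\rho_i-\theta_ie_i$ and $\Theta=\sqrt T\max_i\theta_i$. The $j$-th coordinate vector is $\mathbf 1_j$.
\item $c$ and $C$ are positive constants that depend only on $\K,r,\sigma,x_0,\gamma,T$. They may change from line to line. In integrands, $\theta_\alpha$ stands for $\theta_{\alpha_t}$, and so on.
\end{itemize}

The next assumption is needed only for the lower bounds. It holds, for instance, for any neighborhood of the coefficients used in the experiments of \citet{zlz}.

\begin{assumption}\label{A2}
There is $(\mu^\circ,Q^\circ)$ such that $(\mu,Q^\circ)\in\K$ for all $\mu$ near $\mu^\circ$. If $\Gamma=\R^m_+$, the tangency portfolio of every regime at $\mu^\circ$ has at least two positive components.
\end{assumption}

\subsection{The Learning Problem.}

The investor observes the regime, her wealth, and hence the standardized return on the portfolio that she holds,
$$
Z_t=\int_0^td_a\cdot d\widetilde W_a,\qquad d_t:=v_t/|v_t|\quad(d_t:=0\text{ if }v_t=0).
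$$
Indeed, $dZ_t=(dx_t-r_{\alpha_t}x_tdt)/|v_t|$ whenever $v_t\ne0$. A \emph{policy} $U$ is a measurable nonanticipative map from paths of $(x,Z,\alpha)$ to $\Gamma$ such that, for every $\vartheta\in\K$, the resulting system has a weak solution and the law of $(x,Z,\alpha)$ is unique. Its loss is
$$
\Delta(U;\vartheta)=J(U)-\min_uJ(u),
$$
with $\Delta=\infty$ if the portfolio is not square integrable. A \emph{learner} runs successive episodes, each starting from $(x_0,i_0)$ with fresh noise. It chooses the policy $U_n$ of episode $n$ measurably from the earlier observations and a private random seed. Its regret is
$$
\Reg_N(\vartheta)=\E\sum_{n=1}^N\Delta(U_n;\vartheta).
$$
We distinguish three cases and define
$$
\psi_N(\vartheta)=\begin{cases}
\log N,&\text{Case I: }\ \underline r<\overline r,\ \Gamma=\R^m_+,\\
N^{1/4},&\text{Case II: }\ \underline r<\overline r,\ \Gamma=\R^m,\\
\sqrt N\exp(-\Theta\sqrt{\log N}),&\text{Case III: }\ \underline r=\overline r,\ \text{either }\Gamma .
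\end{cases}
$$

\begin{theorem}\label{thm:main}
Let Assumption \ref{A1} hold.
\begin{itemize}
\item[(a)] Algorithm \ref{alg}, which does not use $N$, satisfies $\Reg_N(\vartheta)\le C\psi_N(\vartheta)$ for all $\vartheta\in\K$ and $N\ge2$.
\item[(b)] If Assumption \ref{A2} also holds, then for all large $N$ every learner, even one designed for that $N$, satisfies $\sup_{\vartheta\in\K}\Reg_N(\vartheta)/\psi_N(\vartheta)\ge c$. In Case I this remains true if the learner observes all prices.
\end{itemize}
\end{theorem}

\subsection{Reduction to One Fund.}

The following estimate holds in any dimension. We also use it with a scalar process in place of $\widetilde W$.

\begin{lemma}\label{lem:norm}
Let $\varphi$ be progressive and square integrable, and $g_t=g_0+\int_0^t\varphi\cdot d\widetilde W$. For a stopping time $\tau\le T$ and $A\in\mathcal F_\tau$,
$$
\E\Big[\I_A\int_\tau^T|\varphi|^2dt\Big]\le C\,\E[\I_Ag_T^2].
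$$
If $g_0=0$, then $c\,\E\int_0^T|\varphi|^2dt\le\Var(\Lambda_Tg_T)\le\E(\Lambda_Tg_T)^2\le C\,\E\int_0^T|\varphi|^2dt$.
\end{lemma}

\begin{proof}
With $k=2\max_i|\rho_i|^2$, the drift of $e^{kt}g_t^2$ is $e^{kt}(kg^2+2g\varphi\cdot\rho_\alpha+|\varphi|^2)\ge|\varphi|^2/2$. This gives the first claim.

Let $\Pp^0$ be the Girsanov measure under which $\widetilde W$ has no drift. Its density has all moments, so $g$ is a $\Pp^0$-martingale, also when the path of $\alpha$ is added to the filtration. If $g_0=0$, it follows that $\E^0[\Lambda_Tg_T]=0$. By the Cauchy--Schwarz inequality,
$$
|\E\Lambda_Tg_T|=\big|\E^0[\Lambda_Tg_T-\E\Lambda_Tg_T]\big|\le C\Var(\Lambda_Tg_T)^{1/2}.
$$
Together with the first claim, this proves the lower bound. The upper bound is It\^o's isometry.
\end{proof}

We now introduce a \emph{scalar problem} with parameter $\eta=(\theta_1,\dots,\theta_L,Q)$. On the path space of $(Z,\alpha)$, with filtration $(\G_t)$, let $\Pp_\eta$ be the law under which $\alpha$ has generator $Q$ and $B_t=Z_t-\int_0^t\theta_\alpha da$ is an independent Brownian motion. An \emph{exposure} is a progressive square-integrable real process $s$, required to be nonnegative if $\Gamma=\R^m_+$. Set
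$$
X^s_t=\Lambda_t\Big(x_0+\int_0^t\Lambda_a^{-1}s_a\,dZ_a\Big),\qquad
\Phi_\eta(s,w)=\E_\eta(X^s_T-w)^2-2\gamma w .
$$
The minimum over $w$ is attained at $w=\E_\eta X_T^s+\gamma$ and equals $\Var(X^s_T)-2\gamma\E_\eta X^s_T-\gamma^2$. By Lemma \ref{lem:norm}, this is a continuous, strongly convex function of $s$. Hence $\Phi_\eta$ has a unique minimizer $(s^*,w^*)$. Comparison with $s=0$ gives $\E_\eta\int_0^T(s^*)^2dt+|w^*|\le C$ on $\K$. We write $X^*=X^{s^*}$.

The next lemma is a mutual fund theorem, in the spirit of \citet{khanna}.

\begin{lemma}\label{lem:fund}
The exposure $s^*$ is not identically zero. The portfolio $v^*=s^*e_\alpha$, with $s^*$ evaluated at $(\int e_\alpha\cdot d\widetilde W,\alpha)$, minimizes $J$ over all admissible portfolios, and
\begin{equation}\label{eq:coercive}
J(u)-J(u^*)\ge c\,\E\int_0^T|v_t-v_t^*|^2dt .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $s^*=0$. Then $\xi=w^*-x_0\Lambda_T$ has mean $\gamma$. For small $h>0$, the event $A=\{w^*-x_0\Lambda_{T-h}>\gamma/2\}$ has positive probability, and $\xi>0$ on it. The derivative of $\Phi_\eta$ in the direction $s=\Lambda\I_A\I_{(T-h,T]}$ is $-2\E_\eta[\xi\Lambda_T\I_A\int_{T-h}^T\theta_\alpha dt]<0$, a contradiction.

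Let $u$ be admissible and $\kappa=d\cdot\rho_\alpha/\theta_\alpha$. Then $|\kappa|\le1$. If $\Gamma=\R^m_+$, then $\kappa\ge0$, because $v\cdot\rho_\alpha=u\cdot\mu_\alpha$. Extend the space by an independent Brownian motion $B''$, and define the Brownian motion
$$
B'=\int\kappa\,d\cdot dW+\int\sqrt{1-\kappa^2}\,dB''.
$$
Then $v\cdot d\widetilde W=\kappa|v|(\theta_\alpha dt+dB')+dM$, where the martingale $M$ is orthogonal to $B'$. Conditioning on the paths of $B'$ and $\alpha$ removes the integral against $M$. It replaces $\kappa|v|$ by its optional projection $s$ on the filtration of $(B',\alpha)$, which is an exposure. So $\E[x_T\mid B',\alpha]=X^s_T$, and Jensen's inequality shows that $J(u)$ is at least the scalar optimum. The portfolio $v^*$ attains that value.

Finally, $J$ is quadratic and is minimized over a convex set, so $J(u)-J(u^*)\ge\Var(x_T-x_T^*)$. Lemma \ref{lem:norm} gives \eqref{eq:coercive}.
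\end{proof}

\section{The Optimal Exposure near Zero.}\label{sec3}

Let
$$
F(y)=\E_\eta\int_0^T\I_{\{|s^*_t|\le y\}}dt .
$$
Heuristically, exploring whenever $|s^*|\le y$ costs $Ny^2F(y)$ over $N$ episodes and leaves an estimation loss of about $1/F(y)$. This section shows that $F(0)>0$ in Case I, that $F(y)$ behaves like $y$ in Case II, and that $F$ has a lognormal tail in Case III.

\subsection{Idle Time under No-Shorting Constraints.}

Throughout this subsection we are in Case I. Let $\eta,\eta'$ have bounded drifts and transition rates in a compact subset of $(0,\infty)$. The density $d\Pp_{\eta'}/d\Pp_\eta$ is a Girsanov factor times $\prod_{i\ne j}(q'_{ij}/q_{ij})^{n_{ij}}e^{-(q'_{ij}-q_{ij})T_i}$, where $n_{ij}$ counts the jumps from $i$ to $j$ and $T_i$ is the time spent in $i$. Hence
\begin{equation}\label{eq:density}
\Big\|\frac{d\Pp_{\eta'}}{d\Pp_\eta}-1\Big\|_{L^q(\Pp_\eta)}\le C_q|\eta'-\eta|\qquad\text{for every }q<\infty .
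\end{equation}
To use an optimal strategy in another market, we need slightly more than a second moment. We obtain it by the self-improvement argument of \citet{gehring}.

\begin{lemma}\label{lem:gehring}
There is $p>2$ such that $\E_\eta\big[\sup_t|X_t^*|^p+(\int_0^T(s^*)^2dt)^{p/2}\big]\le C$ for all $\vartheta\in\K$.
\end{lemma}

\begin{proof}
Put $g=X^*/\Lambda$, $\varphi=s^*/\Lambda$ and $G=\sup_t|g_t|$. For $z\ge z_0:=1+x_0$, let $\tau=\inf\{t:|g_t|=z\}\wedge T$ and $A=\{\tau<T\}$. Ceasing to trade at $\tau$ is admissible and changes nothing off $A$. By optimality,
$$
\E_\eta[\I_A(X_T^*-w^*)^2]\le\E_\eta[\I_A(\Lambda_Tg_\tau-w^*)^2]\le Cz^2\Pp_\eta(A).
$$
Lemma \ref{lem:norm} gives $\E_\eta[\I_A\int_\tau^T\varphi^2dt]\le Cz^2\Pp_\eta(A)$. Doob's inequality then gives $\E_\eta[\I_AG^2]\le C_0z^2\Pp_\eta(A)$ for a constant $C_0$.

Let $\chi(z)=\E_\eta(G^2-z^2)^+$. Since $\{G>z\}\subset A\subset\{G\ge z\}$,
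$$
\chi(z)\le C_0z^2\Pp_\eta(G\ge z)=-\tfrac12C_0z\chi'(z)\qquad\text{for a.e. }z\ge z_0 .
$$
Therefore $3z^2\Pp_\eta(G>2z)\le\chi(z)\le\chi(z_0)(z/z_0)^{-2/C_0}$, and $\E_\eta G^p\le C$ for $p=2+1/C_0$. The bound on $s^*$ follows from $\int_0^T\varphi^2dt=g_T^2-x_0^2-2\int_0^Tg\varphi\,dZ$ by localization and the Burkholder--Davis--Gundy and Young inequalities.
\end{proof}

By \eqref{eq:density} and H\"older's inequality, the same bounds hold under every $\Pp_{\eta'}$, with a smaller $p>2$.

\begin{lemma}\label{lem:stable}
Let $\eta$ and $\hat\eta$ come from two points of $\K$, with minimizers $(s^*,w^*)$ and $(\hat s,\hat w)$. Write $\hat X=X^{\hat s}$. Then
$$
\Phi_\eta(\hat s,\hat w)-\Phi_\eta(s^*,w^*)+|\hat w-w^*|^2+\E_{\hat\eta}\sup_t|\hat X_t-X^*_t|^2\le C|\hat\eta-\eta|^2 .
$$
\end{lemma}

\begin{proof}
Put $\xi=w^*-X^*_T$, $\hat\xi=\hat w-\hat X_T$ and $D=d\Pp_\eta/d\Pp_{\hat\eta}$. Both strategies are admissible under both measures. Optimality under $\hat\eta$ gives $\Phi_{\hat\eta}(s^*,w^*)-\Phi_{\hat\eta}(\hat s,\hat w)\ge\E_{\hat\eta}(\hat\xi-\xi)^2$. Hence
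$$\begin{aligned}
\Phi_\eta(\hat s,\hat w)-\Phi_\eta(s^*,w^*)+\E_{\hat\eta}(\hat\xi-\xi)^2
&\le\E_{\hat\eta}\big[(D-1)(\hat\xi^2-\xi^2)\big]\\
&\le\tfrac12\E_{\hat\eta}(\hat\xi-\xi)^2+\tfrac12\E_{\hat\eta}\big[(D-1)^2(\hat\xi+\xi)^2\big].
\end{aligned}$$
The last term is at most $C|\hat\eta-\eta|^2$, by H\"older's inequality, \eqref{eq:density} and Lemma \ref{lem:gehring}. This bounds the loss and $\E_{\hat\eta}(\hat\xi-\xi)^2$, which dominates the variance of $\hat X_T-X_T^*$. By Lemma \ref{lem:norm}, $\E_{\hat\eta}\int_0^T(\hat s-s^*)^2dt\le C|\hat\eta-\eta|^2$. The remaining bounds follow.
\end{proof}

Define the \emph{funding time}
\begin{equation}\label{eq:tau}
\tau=\inf\big\{t:X_t^*\ge w^*e^{-\underline r(T-t)}\big\}\wedge T .
\end{equation}
If $\tau<T$, the bank account alone is then sure to deliver $w^*$.

\begin{theorem}\label{thm:idle}
In Case I, under Assumption \ref{A1}, $s^*=0$ almost everywhere on $(\tau,T]$, and $\Pp_\eta(X_T^*>w^*)>0$. Moreover, there are $c,h>0$ such that $\Pp_\eta(\tau\le T-h)\ge c$ for all $\vartheta\in\K$.
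\end{theorem}

\begin{proof}
We omit the stars and the index $\eta$. Note that $w=\E X_T+\gamma>0$, since $s\ge0$ and $x_0>0$.

\noindent{\it 1. The investor is idle after $\tau$.}
Let $X'$ be the wealth obtained by ceasing to trade at $\tau$. On $\{\tau<T\}$ we have $X'_T-w\ge0$, and $X'_T$ is measurable for $\G_\tau\vee\sigma(\alpha)$. Since $s\ge0$, the conditional mean of $X_T-X'_T$ given this $\sigma$-field is nonnegative. Hence
$$
\E(X_T-w)^2\ge\E(X'_T-w)^2+\E(X_T-X'_T)^2 .
$$
Optimality forces $X_T=X_T'$, and Lemma \ref{lem:norm} gives $s=0$ after $\tau$.

\noindent{\it 2. Without overshooting, the expected shortfall stays bounded below.}
Suppose that $\xi:=w-X_T\ge0$ almost surely. Put $t=T/2$, and let $\Pp^0$ be the law under which $Z$ has no drift and $Q$ is unchanged. Then
$$
0\le\E^0[\xi\mid\G_t\vee\sigma(\alpha)]=w-X_t\Lambda_T/\Lambda_t .
$$
Given $\G_t$, the ratio $\Lambda_T/\Lambda_t$ has essential supremum $e^{\overline rT/2}$, because the chain can jump quickly to a regime with the highest rate and stay there. So $X_t\le we^{-\overline rT/2}$. Because $\underline r<\overline r$, the conditional mean of the ratio lies between $c$ and $(1-c)e^{\overline rT/2}$. Considering the two signs of $X_t$ separately, we obtain
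$$
\E^0[\xi\mid\G_t]\ge c(1+|X_t|).
$$
Comparison with ceasing to trade at $t$ on an arbitrary event of $\G_t$ gives $\E[\xi^2\mid\G_t]\le C(1+X_t^2)$. The conditional density $D$ of $\Pp^0$ on $[t,T]$ satisfies $\E[D^4\mid\G_t]\le C$. By H\"older's inequality,
$$
c(1+|X_t|)\le\E[\xi D\mid\G_t]\le\E[\xi\mid\G_t]^{1/2}\,\E[\xi^2\mid\G_t]^{1/4}\,\E[D^4\mid\G_t]^{1/4}.
$$
Thus $\E[\xi\mid\G_t]\ge c$, and $M:=\E[\Lambda_T\xi\mid\G_t]\ge c$.

\noindent{\it 3. A digital option gives a contradiction.}
For $k\in\R$ we have
$$
\I_{\{Z_t>k\}}-\Pp^0(Z_t>k)=\int_0^t\varphi_a\,dZ_a,
$$
where $\varphi_a\ge0$ is the $\mathcal N(0,t-a)$ density at $Z_a-k$. This integral is a bounded $\Pp^0$-martingale, so $\int_0^t\varphi^2da$ has all moments under $\Pp^0$, and hence under $\Pp$. We may therefore add to $s$ any positive multiple of $\Lambda\varphi\I_{[0,t)}$. The first-order condition reads
$$
\E\big[M\I_{\{Z_t>k\}}\big]\le\E[M]\,\Pp^0(Z_t>k).
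$$
With Step 2, this gives $\Pp(Z_t>k)\le C\,\Pp^0(Z_t>k)$ for every $k$. But $Z_t\ge B_t+t\min_i\theta_i$, so the ratio of the two probabilities tends to infinity with $k$. Hence $\Pp(X_T>w)>0$.

\noindent{\it 4. Uniformity.}
By continuity of the paths, there are $t<T$ and $\kappa>0$ such that $\Pp_\eta(X_t\ge we^{-\underline r(T-t)}+\kappa)\ge\kappa$. By \eqref{eq:density} and Lemma \ref{lem:stable}, $\Pp_{\hat\eta}(\hat X_t\ge\hat we^{-\underline r(T-t)})\ge\kappa/4$ for all $\hat\eta$ near $\eta$. A finite cover of $\K$ completes the proof.
\end{proof}

\subsection{The Two Explicitly Solvable Cases.}

In Cases II and III the solution is known \citep{zhouyin,hushixu}. We recall it in the form that we need. Define the smooth positive functions $P$ and $H$, and the number $K$, by
$$
P(t,i)=\E\big[e^{\int_t^T(2r_\alpha-\theta_\alpha^2)da}\,\big|\,\alpha_t=i\big],\qquad
(PH)(t,i)=\E\big[e^{\int_t^T(r_\alpha-\theta_\alpha^2)da}\,\big|\,\alpha_t=i\big],
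$$
$$
K=1-\E\int_0^T\theta_\alpha^2(PH^2)(t,\alpha_t)\,dt .
$$
Write $P_0,H_0$ for the values at $(0,i_0)$. For an admissible portfolio and $w\in\R$, put $Y_t=wH(t,\alpha_t)-x_t$. It\^o's formula for $Px^2-2wPHx$ gives
\begin{equation}\label{eq:square}
\E(x_T-w)^2=P_0x_0^2-2wP_0H_0x_0+Kw^2+\E\int_0^TP(t,\alpha_t)\big(|v-\theta_\alpha Ye_\alpha|^2-2Yv\cdot\nu_\alpha\big)dt .
\end{equation}
The last term in the integrand vanishes for multiples of $e_\alpha$. So the scalar problem without a sign constraint is solved by
$$
s^*=\theta_\alpha Y,\qquad w^*=\frac{\gamma+P_0H_0x_0}{K},\qquad\text{and}\qquad KY_0=\gamma H_0+(P_0H_0^2-K)x_0 .
$$
Here $c\le K\le1$. Indeed, $K$ is the least value of $\E(X_T-1)^2$ from zero capital, and $\E^0(1-X_T)=1$ for every such strategy. In particular, $w^*\ge\gamma$, and $H$ and $w^*$ are Lipschitz on $\K$.

Under the optimal feedback, for $a\le t$,
\begin{equation}\label{eq:flow}
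Y_t=\cE_{a,t}Y_a+\int_{(a,t]}\cE_{b,t}\,dA_b,\qquad
\cE_{a,t}=\exp\Big(\int_a^t\big(r_\alpha-\tfrac12\theta_\alpha^2\big)db-\int_a^t\theta_\alpha\,dZ\Big),
\end{equation}
where $dA_t=w^*\big(dH(t,\alpha_t)-r_{\alpha_t}H(t,\alpha_t)dt\big)$. The process $A$ is determined by $\alpha$ and has a bounded derivative between the jumps of $\alpha$.

In Case III, $H=e^{-\underline r(T-t)}$, $A=0$ and $K=P_0H_0^2$. Then $Y$ is positive, so $s^*$ is also optimal under the no-shorting constraint.

\begin{lemma}\label{lem:Fupper}
In Case II, for each $Q$, we have $Y_0\ne0$ for a dense set of $\mu$. At such a point $F(y)\le Cy$ for all $y>0$, with $C$ depending on the point. In Case III there is $C_2>0$ such that $F(\exp(-C_2-\Theta\sqrt{\log N}))\le T/\sqrt N$.
\end{lemma}

\begin{proof}
In Case III, given $\alpha$, the variable $\log s_t^*$ is Gaussian, with mean at least some $-C_2$ and variance at most $\Theta^2$. The Gaussian tail bound gives the claim.

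In Case II, $KY_0$ is a real-analytic function of $\mu\in\R^{mL}$. If all $\theta_i$ equal $\theta$, then $H$ does not depend on $\theta$, and $P(t,i)$ is $e^{-\theta^2(T-t)}$ times a function independent of $\theta$. As $\theta\to\infty$, both $P_0$ and $K$ tend to zero, so $KY_0\to\gamma H_0>0$. The function is therefore not identically zero, and it is nonzero on a dense set.

Let $Y_0\neq0$. Condition on $\alpha$, and let $\iota$ be its first jump time. We use Malliavin calculus with respect to $B$. If $Y_t\in\mathbb D^{1,2}$ and $V=DY_t/\|DY_t\|^2\in\mathbb D^{1,2}(L^2[0,T])$, then $Y_t$ has a density bounded by $(\E\|V\|^2+\E\|DV\|^2)^{1/2}$; see \citet[Propositions 1.3.1 and 2.1.1]{nualart}. By \eqref{eq:flow}, $Y_t$ is Malliavin smooth and, for almost all $a,b\le t$,
$$
D_aY_t=-\theta_{\alpha_a}\cE_{a,t}Y_a,\qquad D_bD_aY_t=-\theta_{\alpha_{a\vee b}}D_{a\wedge b}Y_t .
$$
So $\|D^2Y_t\|\le C\|DY_t\|$, and $\|V\|+\|DV\|\le C/\|DY_t\|$. This is justified by first adding $\epsilon>0$ to the denominator of $V$, once we know that $\E[\|DY_t\|^{-2}\mid\alpha]<\infty$.

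Let $\Xi=\sup_{a\le T}\cE_{0,a}^{-1}\ge1$, whose conditional moments are bounded. For $a<t\wedge\iota$,
$$
\cE_{a,t}Y_a=\cE_{0,t}\Big(Y_0+\int_0^a\cE_{0,b}^{-1}dA_b\Big).
$$
The bracket has modulus at least $|Y_0|/2$ when $a\le c/\Xi$. Hence $\|DY_t\|^2\ge c\,\Xi^{-3}(t\wedge\iota)$, and the conditional density of $Y_t$ is at most $C(t\wedge\iota)^{-1/2}$. This bound is integrable in $t$ and $\iota$, which proves $F(y)\le Cy$.
\end{proof}

The algorithm needs a bound in the other direction, valid when the feedback is computed from a wrong parameter $\hat\vartheta$. Hats denote quantities computed from $\hat\vartheta$. For a constant $C_1$ chosen below, set
\begin{equation}\label{eq:y}
y_n=n^{-1/2}\ \text{ in Case I},\qquad y_n=n^{-1/4}\ \text{ in Case II},\qquad y_n=e^{C_1-\hat\Theta\sqrt{\log n}}\ \text{ in Case III}.
\end{equation}

\begin{lemma}\label{lem:Flower}
In Case II or III, let $\hat\vartheta,\vartheta\in\K$. Let $\hat Y=\hat w\hat H-x$ follow \eqref{eq:flow} with the coefficients of $\hat\vartheta$. Suppose that $\alpha$ has generator $Q$ and that $Z$ is a Brownian motion with drift $\theta'_\alpha$, where $\theta'_i=\hat e_i\cdot\rho_i$. For suitable $C_1$ and $n_0$, independent of $\hat\vartheta$ and $\vartheta$,
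$$
\int_0^T\Pp\big(\alpha_t=i,\ y_n\le\hat Y_t\le2y_n\big)dt\ge\frac{c}{y_n\sqrt n}\qquad\text{for all }i\in\mathcal M,\ n\ge n_0 .
$$
\end{lemma}

\begin{proof}
\noindent{\it 1. Case II.}
We must bound the integral below by $cy$ for small $y=y_n$. The idea is to bring $\hat Y$ close to zero, push it away by a regime change, and bring it back by the reverse change.

Choose $j$ with $r_j\ne r_i$. Uniformly on $\K$, we have $\hat H(t,k)=1-r_k(T-t)+O((T-t)^2)$. So there is a fixed $t_0<T$ such that $\delta:=\hat w(\hat H(t_0,i)-\hat H(t_0,j))$ satisfies $|\delta|\ge c$. Let $0<\kappa<(T-t_0)/5$. Consider the event that $\alpha_{t_0}=i$ and that $\alpha$ has exactly two jumps in $(t_0,t_0+5\kappa]$: to $j$ at a time $t_1\in[t_0+\kappa,t_0+2\kappa]$, and back to $i$ at a time $t_2\in[t_0+3\kappa,t_0+4\kappa]$. This event has probability at least $c(\kappa)>0$. Condition on a path of $\alpha$ in it, and fix $t\in[t_0+4\kappa,t_0+5\kappa]$. The two jumps of $\hat Y$ are $-\delta+O(\kappa)$ and $\delta+O(\kappa)$. Here and below, the implied constants do not depend on $\kappa$.

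Let $B$ be the Brownian part of $Z$. On $[t_1,t_2]$, split it into a Brownian bridge and the independent Gaussian variable $\zeta=\hat\theta_j(B_{t_2}-B_{t_1})$. The following events are independent of each other and of $\zeta$, and each has probability at least $c(\kappa)$:
\begin{itemize}
\item $|\hat Y_{t_0}|\le C$, for a suitable $C$ (the conditional second moment of wealth is bounded);
\item $\cE_{t_0,t_1}\le\kappa$, and $\cE_{a,t_1}\le2$ for all $a\in[t_0,t_1]$;
\item the bridge is bounded by $1$;
\item $1/2\le\cE_{a,t}\le2$ for all $a\in[t_2,t]$.
\end{itemize}
On their intersection, for $|\zeta|\le1$, three applications of \eqref{eq:flow} give
$$
\hat Y_{t_1}=-\delta+O(\kappa),\qquad \hat Y_{t_2}=\delta(1-e^{-\zeta})+O(\kappa),\qquad \hat Y_t=\cE_{t_2,t}\,\delta(1-e^{-\zeta})+O(\kappa).
$$
Moreover, $\hat Y_t$ is a $C$-Lipschitz function of $\zeta\in[-1,1]$. Fix $\kappa$ so that the last error is at most $|\delta|/20$. Then the values of $\hat Y_t$ at $\zeta=\pm1$ have opposite signs and modulus at least $|\delta|/4$. If $2y\le|\delta|/4$, the set of $\zeta\in[-1,1]$ with $\hat Y_t\in[y,2y]$ therefore has Lebesgue measure at least $y/C$. The density of $\zeta$ is at least $c(\kappa)$ there. Integration over $t$ proves the claim.

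\noindent{\it 2. Case III.}
Put $\ell=\sqrt{\log n}$ and $h=T/\ell^2$. With probability at least $ch^2$, the chain stays in a regime maximizing $\hat\theta$ during $[h,T-2h]$, and in regime $i$ during $[T-h,T]$. Given such a path and $t\in[T-h,T]$, the variable $\log\hat Y_t$ is Gaussian. Its mean is bounded by a constant $C_3$, and its variance lies between $\hat\Theta^2(1-3/\ell^2)$ and $\hat\Theta^2$. For large $n$, its density on $[\log y_n,\log 2y_n]$ is therefore at least
$$
c\exp\Big(-\frac{(\ell-(C_1-C_3)/\hat\Theta)^2}{2(1-3/\ell^2)}\Big)\ge c\,n^{-1/2}e^{(C_1-C_3)\ell/\hat\Theta},
$$
where the last constant depends on $C_1$. Choose $C_1$ with $(C_1-C_3)/\hat\Theta\ge\hat\Theta+1$ on $\K$. The integral is then at least $ch^3e^{\ell}n^{-1/2}e^{\hat\Theta\ell}\ge c/(y_n\sqrt n)$.
\end{proof}

\section{A Continuous-Time RL Algorithm.}\label{sec4}

The algorithm follows the strategy that is optimal for its current estimate. When that strategy calls for a small exposure, it holds a single stock instead and records the return. We call this a \emph{probe}.

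\subsection{Probing Policies.}

Fix an estimate $\hat\vartheta\in\K$, an integer $n$, a regime $i$ and a stock $j$. Put $y=y_n$ and $d_{ij}=\sigma_i^\top\mathbf 1_j/|\sigma_i^\top\mathbf 1_j|$. We define a policy $U^{ij}$ and its set $\T\subset[0,T]$ of probing times.

{\it Case I.} Fix a nonnegative predictable version $\hat s$ of the optimal exposure for $\hat\eta$. Let $\hat\tau$ be the corresponding funding time \eqref{eq:tau}. Both are evaluated at the observed path of $(Z,\alpha)$. Set
$$
v_t=(\hat s_t+1/n)\,\hat e_{\alpha_t}\ \text{ for }t\le\hat\tau,\qquad
v_t=d_{ij}/n\ \text{ on }\T:=\{t>\hat\tau:\alpha_t=i\},
$$
and $v_t=0$ otherwise. The added $1/n$ keeps the return of the estimated tangency portfolio observable until $\hat\tau$.

{\it Cases II and III.} Put $\hat Y_t=\hat w\hat H(t,\alpha_t)-x_t$. A probing window opens when $\alpha_t=i$ and $\hat Y_t\in[y,2y]$. It closes when $\alpha$ leaves $i$ or $\hat Y$ leaves $(y/2,3y)$. There are finitely many windows almost surely, and $\T$ is their union. Set
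$$
v_t=\hat\theta_{\alpha_t}\hat Y_t\,\hat e_{\alpha_t}\ \text{ off }\T,\qquad v_t=\hat\theta_i\hat Y_t\,d_{ij}\ \text{ on }\T .
$$

In each case the system has a unique strong solution, constructed between successive stopping times. In Case III, $\hat Y$ stays positive. Thus $u_t\in\Gamma$ at all times. The policy may be given a cap on $|\T|$, the Lebesgue measure of $\T$. Once the cap is reached, it behaves as it does off $\T$.

\begin{lemma}\label{lem:episode}
There are $n_0$ and $c_1>0$ such that the following hold for $n\ge n_0$ and all $\hat\vartheta,\vartheta\in\K$, with $\varepsilon=|\hat\vartheta-\vartheta|$.
\begin{itemize}
\item[(a)] Without a cap, $\E|\T|\ge c_1/(y\sqrt n)$.
\item[(b)] With or without a cap, $\Delta(U^{ij};\vartheta)\le C(\varepsilon^2+1/n+y^2\E|\T|)$.
\end{itemize}
\end{lemma}

\begin{proof}
For each regime $k$, put $\theta'_k=\hat e_k\cdot\rho_k$, and let $\eta'=(\theta',Q)$. Since $\hat e_k$ maximizes $d\cdot\hat\rho_k$ over unit vectors of $\Gamma_k$,
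\begin{equation}\label{eq:second}
0\le\theta_k-\theta'_k=(e_k-\hat e_k)\cdot\rho_k\le(e_k-\hat e_k)\cdot(\rho_k-\hat\rho_k)\le C\varepsilon^2 .
\end{equation}

\noindent{\it 1. Case I.}
Let $Z'=\int\hat e_\alpha\cdot d\widetilde W$. The pair $(Z',\alpha)$ has law $\Pp_{\eta'}$, and $Z=Z'$ up to $\hat\tau$. By Theorem \ref{thm:idle}, \eqref{eq:density} and the Cauchy--Schwarz inequality,
$$
\Pp_{\eta'}(\hat\tau\le T-h)\ge c\,\Pp_{\hat\eta}(\hat\tau\le T-h)^2\ge c .
$$
From any state, the expected time spent in $i$ during the next $h$ units of time is at least $c$. This proves (a), since $y\sqrt n=1$.

By Theorem \ref{thm:idle} and the equivalence of the measures, $\hat s(Z',\alpha)=0$ after $\hat\tau$. So $x_T$ differs from $\hat X_T(Z',\alpha)$ only by the gains of positions of size $1/n$, whose $L^2$ norm is at most $C/n$. Hence
$$
J(U^{ij})-\gamma^2\le\E(x_T-\hat w)^2-2\gamma\hat w\le\Phi_{\eta'}(\hat s,\hat w)+C/n .
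$$
By \eqref{eq:density}, Lemma \ref{lem:gehring} and H\"older's inequality, $\Phi_{\eta'}(\hat s,\hat w)\le\Phi_\eta(\hat s,\hat w)+C|\theta'-\theta|$. Now \eqref{eq:second} and Lemmas \ref{lem:stable} and \ref{lem:fund} give (b).

\noindent{\it 2. Cases II and III, part (a).}
Let $Z'$ have increments $\hat e_\alpha\cdot d\widetilde W$ off $\T$ and $d_{ij}\cdot d\widetilde W$ on $\T$. Then $\hat Y$ satisfies \eqref{eq:flow} with $Z'$ in place of $Z$. The drift of $Z'$ is $\theta'_\alpha+k\I_\T$, with $k=d_{ij}\cdot\rho_i-\theta'_i$. Let $\Pp'$ be the Girsanov measure under which the drift is $\theta'_\alpha$. Lemma \ref{lem:Flower} gives $\E'|\T|\ge c/(y\sqrt n)$.

The density $D=d\Pp/d\Pp'$ satisfies $\log D=k\int_\T dB-k^2|\T|/2$, with $B$ a $\Pp'$-Brownian motion. Since $|\T|\le T$, the Cauchy--Schwarz inequality gives
$$
\big|\E'[|\T|\log D]\big|\le\big(|k|\sqrt T+k^2T/2\big)\,\E'|\T| .
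$$
Jensen's inequality under the probability $|\T|\,d\Pp'/\E'|\T|$ now yields $\E|\T|=\E'[|\T|D]\ge c\,\E'|\T|$.

\noindent{\it 3. Cases II and III, part (b).}
Apply \eqref{eq:square} with $w=\hat w$, so that $Y=\hat Y+O(\varepsilon)$. We get
$$
\Delta\le K(\hat w-w^*)^2+\E\int_0^TP\big(|v-\theta_\alpha Ye_\alpha|^2-2Yv\cdot\nu_\alpha\big)dt .
$$
The first term is $O(\varepsilon^2)$. On $\T$ the integrand is $O(y^2+\varepsilon^2)$. Off $\T$, we have $|v-\theta_\alpha Ye_\alpha|\le C\varepsilon(1+|\hat Y|)$, and \eqref{eq:second} gives
$$
\hat e_k\cdot\nu_k=\theta'_k-\theta_k+\tfrac12\theta_k|\hat e_k-e_k|^2=O(\varepsilon^2).
$$
So off $\T$ the integrand is $O(\varepsilon^2(1+\hat Y^2))$. Finally, $\E\hat Y_t^2\le C$, because $|v|\le C(1+|x|)$.
\end{proof}

\subsection{Parameter Updates and the Regret Bound.}

Enlarge $n_0$ so that $n^{-1/2}\le y_n\le1$ for all $n\ge n_0$ and $\hat\vartheta\in\K$. Algorithm \ref{alg} runs in epochs of doubling length. Its estimates lie in finite nets, so the choice of policies is measurable.

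\begin{algorithm}[ht]
\caption{Learning by Probing at Low Exposure}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the set $\K$, the constants $n_0,c_1,C_1$, and any initial $\hat\vartheta\in\K$.
\For{$n=n_0,\ 2n_0,\ 4n_0,\dots$}
\State Solve the scalar problem for $\hat\vartheta$. Set $y=y_n$ by \eqref{eq:y} and $\beta=c_1\sqrt n/(2y)$.
\For{each regime $i$ and stock $j$}
\State Run a block of $n$ episodes with $U^{ij}$, capping the total probing time of the block at $\beta$.
\State Let $S$ be the sum of $\int_\T dZ$ over the block. Set $\tilde\mu_i^j=|\sigma_i^\top\mathbf 1_j|\,S/\beta$.
\EndFor
\State Set $\tilde q_{ik}=n_{ik}/T_i$ for $i\ne k$, using the epoch's jump counts and occupation times ($0/0=0$).
\State Replace $\hat\vartheta$ by a nearest point to $(\tilde\mu,\tilde Q)$ in a finite $1/n$-net of $\K$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
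Condition on the history before an epoch, and let $\varepsilon$ be the error of its estimate.

\noindent{\it 1. The regret of an epoch.}
By Lemma \ref{lem:episode}(b), the expected regret of the epoch is at most
\begin{equation}\label{eq:epoch}
C(n\varepsilon^2+1+y^2\beta)\le C(n\varepsilon^2+y\sqrt n).
\end{equation}

\noindent{\it 2. The next estimate.}
Let $\beta'\le\beta$ be the total probing time of block $(i,j)$. Until the cap is reached, the block coincides with $n$ independent uncapped episodes. Their total probing time has mean $a\ge2\beta$, by Lemma \ref{lem:episode}(a), and variance at most $Ta$. Chebyshev's inequality gives $\Pp(\beta'<\beta)\le2T/\beta$.

Next, $S=(d_{ij}\cdot\rho_i)\beta'+M$, where $M$ is a Brownian integral with $\E M^2\le\beta$, and $d_{ij}\cdot\rho_i=\mu_i^j/|\sigma_i^\top\mathbf 1_j|$. Hence $\E(\tilde\mu_i^j-\mu_i^j)^2\le C/\beta$.

For the generator, $n_{ik}-q_{ik}T_i$ has mean zero and variance at most $Cn$, and $T_i\ge cn$ outside an event of probability $C/n$. The new error is bounded by the diameter of $\K$, and also by $2|(\tilde\mu,\tilde Q)-\vartheta|+1/n$. Therefore
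\begin{equation}\label{eq:next}
\E\,\varepsilon_{\rm next}^2\le C(1/\beta+1/n)\le Cy/\sqrt n .
\end{equation}

\noindent{\it 3. Summation.}
By \eqref{eq:epoch} and \eqref{eq:next}, each epoch after the first contributes at most $C\sqrt n\,\E(y_{n/2}+y_n)$, where each threshold is computed from the estimate of its own epoch. The first epoch contributes at most $C$. Losses are nonnegative, so we may count the last epoch in full.

In Case I each epoch contributes $O(1)$, and there are $O(\log N)$ epochs. In Case II it contributes $O(n^{1/4})$, and the sum is $O(N^{1/4})$.

In Case III, put $\ell=\sqrt{\log n}$. By \eqref{eq:next}, $\E|\hat\Theta-\Theta|^2\le Cn^{-1/2}$. Hence
$$
\E e^{-\hat\Theta\ell}\le e^{1-\Theta\ell}+\Pp(|\hat\Theta-\Theta|>1/\ell)\le e^{1-\Theta\ell}+C\ell^2n^{-1/2}\le Ce^{-\Theta\ell}.
$$
So the epoch contributes at most $C\psi_n(\vartheta)$. Since $\psi_{2n}/\psi_n\to\sqrt2$ uniformly on $\K$, the sum is at most $C\psi_N(\vartheta)$.
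\end{proof}

\begin{remark}
The upper bound in Case I holds, with the same proof, for any closed convex cone $\Gamma$ with nonempty interior on which $u\cdot\mu_i\ge0$ for all $i$ and all $\vartheta\in\K$. One probes with $m$ linearly independent portfolios of $\Gamma$ instead of single stocks.
\end{remark}

\section{Lower Bounds.}\label{sec5}

We construct markets that have the same Sharpe ratios but different tangency portfolios. Start from the point in Assumption \ref{A2}. In Case II, move it slightly so that $Y_0\ne0$, as Lemma \ref{lem:Fupper} allows. In each regime choose a unit vector $f_i\perp e_i$. If $\Gamma=\R^m_+$, choose it in the span of the vectors $\sigma_i^\top\mathbf 1_j$, where $j$ ranges over the stocks held by the tangency portfolio. The optimality conditions for the projection show that $\nu_i$ is orthogonal to this span. Define
$$
e_i^\lambda=e_i\cos\lambda+f_i\sin\lambda,\qquad\rho_i^\lambda=\theta_ie_i^\lambda+\nu_i,\qquad|\lambda|\le\lambda_0\le1/2 .
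$$
For small $\lambda_0$ these markets belong to $\K$, and $e_i^\lambda\in\Gamma_i$. The vector $\nu_i$ lies in the polar cone of $\Gamma_i$ and is orthogonal to $e_i^\lambda$. So the projection of $\rho_i^\lambda$ on $\Gamma_i$ is $\theta_ie_i^\lambda$. All these markets therefore share the same scalar problem, the same $F$ and the same $\psi_N$. We index them by $\lambda$, and write $\Pp_\lambda^U$ for the law of one observed episode under a policy $U$.

\begin{lemma}\label{lem:sep}
If $\lambda_0$ is small enough, then for every policy $U$ and all $\lambda,\lambda'$,
\begin{align}
\KL(\Pp^U_\lambda\,\|\,\Pp^U_{\lambda'})&\le\frac12\E_\lambda\int_0^T\big(d_t\cdot(\rho_\alpha^{\lambda'}-\rho_\alpha^{\lambda})\big)^2dt\le C|\lambda-\lambda'|^2,\label{eq:kl}\\
\Delta(U;\lambda)+\Delta(U;\lambda')&\ge c|\lambda-\lambda'|^2.\label{eq:sep}
\end{align}
\end{lemma}

\begin{proof}
Take a weak solution in market $\lambda$. Use Girsanov's theorem to add the bounded drift $(d\cdot(\rho_\alpha^{\lambda'}-\rho_\alpha^\lambda))\,d$ to $W$. The processes $x$ and $Z$ involve $W$ only through $d\cdot dW$, so they then solve the system for market $\lambda'$. Uniqueness in law and the data processing inequality give \eqref{eq:kl}.

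By Lemma \ref{lem:fund}, there is $a>0$ with $\Pp_\eta(\int_0^T(s^*)^2dt\ge4a)\ge3a$. By \eqref{eq:coercive} and Markov's inequality, there is $\delta_0>0$ such that $\Delta(U;\lambda)\le\delta_0$ implies
$$
\Pp_\lambda^U\Big(\int_0^T|v|^2dt\ge a\Big)\ge2a .
$$
If $\Delta(U;\lambda)>\delta_0$, then \eqref{eq:sep} is immediate, so assume the opposite. By \eqref{eq:kl} and Pinsker's inequality, the total variation distance between the two laws is at most $a$ when $\lambda_0$ is small. The displayed event then has mass at least $a$ under the measure $\Pp^U_\lambda\wedge\Pp^U_{\lambda'}$.

By \eqref{eq:coercive}, $\Delta(U;\lambda)\ge c\,\E_\lambda\int_0^T\dist(v,\R e_\alpha^\lambda)^2dt$, and likewise for $\lambda'$. Moreover,
$$
\dist(v,\R e_i^\lambda)^2+\dist(v,\R e_i^{\lambda'})^2\ge\big(1-\cos(\lambda-\lambda')\big)|v|^2 .
$$
Integration with respect to $\Pp^U_\lambda\wedge\Pp^U_{\lambda'}$ gives \eqref{eq:sep}.
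\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Fix a learner. Let $\KL_n(\lambda,\lambda')$ be the relative entropy between the laws of the seed and the first $n$ episodes in the two markets. By the chain rule, it is the sum of the expected one-episode entropies. The Bretagnolle--Huber inequality states that $\int d\Pp\wedge d\Pp'\ge\frac12e^{-\KL(\Pp\|\Pp')}$ \citep[Lemma 2.6]{tsybakov}. With \eqref{eq:sep}, it gives
\begin{equation}\label{eq:two}
\E_\lambda\Delta(U_n;\lambda)+\E_{\lambda'}\Delta(U_n;\lambda')\ge c|\lambda-\lambda'|^2e^{-\KL_{n-1}(\lambda,\lambda')}.
\end{equation}

\noindent{\it 1. Case I.}
Take $\lambda\in[-\lambda_0,0]$ and $\lambda'=\lambda+\lambda_0/\sqrt n$. By \eqref{eq:kl}, $\KL_{n-1}\le C$. Integrating \eqref{eq:two} over $\lambda$ gives
$$
\int_{-\lambda_0}^{\lambda_0}\E_\lambda\Delta(U_n;\lambda)\,d\lambda\ge c/n .
$$
Summing over $n$, we obtain $\sup_\lambda\Reg_N(\lambda)\ge c\log N$. This argument and the proof of \eqref{eq:sep} use only the final bound in \eqref{eq:kl}. That bound also holds when the whole path of $\widetilde W$ is observed, so the conclusion extends to learners who see all prices.

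\noindent{\it 2. Cases II and III.}
Put $y=N^{-1/4}$ in Case II and $y=\exp(-C_2-\Theta\sqrt{\log N})$ in Case III. Then $y\le1$ and $y\sqrt N\ge c\psi_N$. By Lemma \ref{lem:Fupper}, $NF(y)\le C\sqrt N/y$. We may assume that $\Reg_N(0)\le y\sqrt N$, since otherwise there is nothing to prove.

In market $0$, whenever $v\ne0$,
$$
|v-v^*|\ge\dist(s^*e_\alpha,\R d)\ge|s^*|\,|d\cdot f_\alpha| .
$$
Hence, at all times,
\begin{equation}\label{eq:price}
(d\cdot f_\alpha)^2\le\I_{\{|s^*|\le y\}}+y^{-2}|v-v^*|^2 .
\end{equation}
This inequality applies to every policy, including those that steer wealth toward low exposure in order to explore cheaply.

Let $\delta^2=y/\sqrt N$, so that $\delta\le\lambda_0$ for large $N$. Since $|\rho_i^\delta-\rho_i^0-\delta\theta_if_i|\le C\delta^2$, we obtain from \eqref{eq:kl}, \eqref{eq:price} and \eqref{eq:coercive} that
$$
\KL_N(0,\delta)\le C\delta^2\big(NF(y)+y^{-2}\Reg_N(0)\big)+CN\delta^4\le C .
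$$
Summing \eqref{eq:two} over $n\le N$ gives $\Reg_N(0)+\Reg_N(\delta)\ge cN\delta^2=cy\sqrt N\ge c\psi_N$.
\end{proof}

\section{Conclusions.}\label{sec6}

In the model studied here, the cost of learning a mean--variance portfolio from one's own wealth is set by the behavior of the optimal exposure near zero. With a common interest rate the exposure never reaches zero, and the regret is $N^{1/2-o(1)}$. A regime-dependent interest rate lets the exposure cross zero, which lowers the regret to order $N^{1/4}$. A no-shorting constraint then holds the exposure at zero for a positive length of time, and the regret falls to order $\log N$.

The results have limits. They assume an observed regime, coefficients that are constant within regimes, continuous observation, and arbitrarily small trades. The constants depend on the spread $\overline r-\underline r$, and we claim no uniformity as it tends to zero. For a small spread or a short horizon, funding may be rare and the logarithmic rate may be visible only for very large $N$. The algorithm is model-based, and in Case I it solves a convex control problem whose computation we have not studied.

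Several questions remain. It would be useful to describe the transition between the three rates as the spread shrinks with $N$, to treat a minimum trade size, and to find out whether an actor--critic method that explores only at low exposure attains the same rates.

\end{document}
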